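\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\ve{\varepsilon}
\def\R{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\title{Optimal Weighting for High Dimensional Location Parameters
under Central Symmetry, up to Four Exceptional Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study inference on the common centre of $n$ independent, centrally
symmetric and almost surely distinct observations in $\R^p$. Their laws are
otherwise arbitrary and may all differ, and $p$ is unrestricted. The benchmark
is the risk of the best oracle weighted mean, whose scalar weights may depend on
the laws and the lengths of the errors, subject to an effective sample size of
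larger order than $\log n$. We construct an inverse norm weighted estimator and
bound its mean squared error on an event of probability at least $1-1/n$. After
two, three or four data-chosen directions are deleted, this error is at most
$3+o(1)$, $9/8+o(1)$ or $1+o(1)$ times the benchmark. No procedure can improve
these constants, and no constant suffices if only one direction is deleted. For
Gaussian errors with arbitrary unknown covariance matrices, and the same
benchmark restricted to nonrandom weights, two directions already give the sharp
constant one.

\vspace{0.2cm}\noindent{\bf Keywords}: Central symmetry; Heteroskedasticity;
High-dimensional data; Oracle inequality; Spatial sign.
\end{abstract}

\section{Introduction}
When some observations are much noisier than others, a location procedure must
decide how to weight them. The test of \citet{CQ} weights all observations
equally, and the spatial sign test of \citet{WPL} divides each by its length.
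\citet{F15} placed both in a family in which a sign at distance $r$ from the
centre receives weight $K(r)$. He showed that, for high dimensional elliptical
data, the best member is $K(r)=1/r$ whatever the radial law. This inverse norm
principle was developed by \citet{FLM} and carried over to estimation and to
sparse alternatives by \citet{YZF}; see also \citet{F26}. These results assume
identically distributed observations from an elliptical or a scaled independent
component model, with conditions on the scatter matrix and the radial moments.
\citet{YZF} also assume that their estimating equations have a unique solution.
It is natural to ask whether the best weighting can be achieved when nothing is
known about the errors except symmetry.

A second line of work shows that this is not always possible. The estimation of
a common mean under unknown, unequal variances goes back to \citet{NS}, where
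weights inversely proportional to a residual sum of squares already appear. With
one scalar observation per variance, ignorance of the variances can cost a power
of $n$ \citep{CDKL}. This case was studied further by \citet{LY}, \citet{PJL},
\citet{DLLZ}, \citet{CV} and \citet{HSS}. For spherical Gaussian errors and
$p\ge2$, \citet{CV} come within logarithmic factors of the known-variance error
with the best observation omitted. For general Gaussian covariance matrices, $m$
of which are bounded by the identity, \citet{DKLP} obtain the error $\sqrt{p/m}$
plus the worst-case univariate error. Their bound holds up to logarithmic factors
and requires $m$ to exceed $p$ by such factors. \citet{M26} list adaptation to
unstructured heterogeneity in high dimensions as an open problem.

We show that the obstruction to optimal weighting occupies a bounded number of
directions, and we determine that number. We assume only that the errors are
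independent, symmetric and without ties, and we compete with every oracle
weighting whose effective sample size is of larger order than $\log n$. Outside
an event of probability $1/n$, a single estimator attains the oracle risk up to
a factor $3+o(1)$ orthogonally to a plane, up to $9/8+o(1)$ orthogonally to three
directions, and up to $1+o(1)$ orthogonally to four (Theorem 1). For Gaussian
errors, with an oracle that knows all covariance matrices and uses nonrandom
weights, a plane suffices for the factor $1+o(1)$ (Theorem 2). All these constants
are sharp, and deleting one direction gives no finite constant (Theorem 3). The
upper bounds hold for each configuration of error laws, and they need no
ellipticity, unimodality, moments, or relation between $n$ and $p$.

\section{Uniformly Optimal Weighting}
\subsection{Oracle weighted means}
Let $X_i=\theta+\ve_i\in\R^p$, $i=1,\dots,n$, with $n\ge2$. We use the following
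condition.
\begin{itemize}
\item[(C1)] The $\ve_i$ are independent, $\ve_i$ and $-\ve_i$ have the same law,
and $X_1,\dots,X_n$ are almost surely distinct.
\end{itemize}
For even measurable functions $b_i\ge0$, the oracle weighted mean
$\theta+\sum_ib_i(\ve_i)\ve_i$ has risk $\sum_iE\{b_i^2(\ve_i)\|\ve_i\|^2\}$. The
least such risk at effective sample size $m\le n$ is
\begin{align*}
V_m=\inf\Big\{\sum_iE\{b_i^2(\ve_i)\|\ve_i\|^2\}:\ \sum_iEb_i(\ve_i)=1,\
\sum_iEb_i^2(\ve_i)\le \frac1m\Big\}.
\end{align*}
For i.i.d.\ errors with $r=\|\ve_1\|$, the weighted sign with weight function $K$
corresponds to $b_i\propto K(r)/r$. Its risk is
$E\{K^2(r)\}/(n[E\{K(r)/r\}]^2)$, which is, up to the factor $n$, the reciprocal
of the efficiency maximized by \citet{F15}. Thus $V_m=1/\{nE(r^{-2})\}$ whenever
$E(r^{-4})\le (n/m)\{E(r^{-2})\}^2<\infty$.

For errors with covariance matrices $\Sigma_i$, nonrandom weights give the
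classical benchmark
\begin{align*}
V_m^{\circ}=\min\Big\{\sum_ib_i^2\,\tr\Sigma_i:\ b_i\ge0,\ \sum_ib_i=1,\
\sum_ib_i^2\le\frac1m\Big\}\ \ge V_m .
\end{align*}
It equals $(\sum_i1/\tr\Sigma_i)^{-1}$ whenever the weights
$b_i\propto1/\tr\Sigma_i$ are feasible.

\subsection{Inverse norm weighting in a data-driven metric}
Put $w(y)=1/(1+\|y\|^2)$ and $\psi(y)=w(y)y$. This Cauchy score is the inverse
norm sign $y/\|y\|^2$ smoothed at the origin. The procedure has one tuning
parameter $h$, and we set $k=h^{-6}\log n$.
\begin{itemize}
\item[(C2)] $0<h\le h_0$ and $h^{-7}\log n\le m\le n$, where $h_0$ is a
sufficiently small absolute constant.
\end{itemize}
Assign the indices independently to a pilot set $J_0$ with probability $\pi_0=h$
and to a main set $J_1$ with probability $\pi_1=1-h$. For $\mu\in\R^p$ and a
positive definite $G$, write $y_i=G^{1/2}(X_i-\mu)$ and define, for $s=0,1$,
\begin{align*}
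N_s(\mu,G)=\sum_{i\in J_s}\frac{w(y_i)}{\pi_s},\quad
\Psi_s(\mu,G)=\sum_{i\in J_s}\frac{\psi(y_i)}{\pi_s},\quad
M_s(\mu,G)=\sum_{i\in J_s}\frac{\psi(y_i)\psi(y_i)^T}{\pi_s}.
\end{align*}
The Jacobian of $-\Psi_s$ with respect to $G^{1/2}\mu$ is $N_s(I-2\Gamma)$, where
$\Gamma=M_s/N_s$. Since $\|\psi\|^2=w(1-w)$, we have $\tr\,\Gamma<1$. Hence, for
any data, at most two eigenvalues of $\Gamma$ exceed $1/3$, and the estimating
equation can degenerate in at most two directions. We follow a root from coarse
to fine scales, and shrink the metric in any direction in which degeneracy
approaches. The metrics used belong to
\[
\cG=\{aS:\ a>0,\ 0\prec S\preceq I,\ \mathrm{rank}(I-S)\le3\}.
\]

\medskip\noindent{\bf Pilot step.} Let $d_{\max}$ and $d_{\min}$ be the largest and
smallest distances between two pilot observations. Put $a_0=h^2/(16d_{\max}^2)$
and $a_1=4n/d_{\min}^2$. Start with $\mu$ equal to a pilot observation, $a=a_0$
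and $S=I$.

In state $(\mu,a,S)$ let $G=aS$, $\cD=\mathrm{range}(I-S)$, $N=N_0(\mu,G)$ and
$\Gamma=M_0(\mu,G)/N$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of
$\Gamma$ and $u_1,u_2,\dots$ orthonormal eigenvectors. Stop if $N<k$, if $a>a_1$,
or if at least $h^{-2}\log(4a_1/a_0)$ iterations have been made. Otherwise the
next centre is
\begin{align}\label{newton}
\mu'=\mu+G^{-1/2}\sum_{l:\,\gamma_l\le9/20}
\frac{u_lu_l^T\Psi_0(\mu,G)}{(1-2\gamma_l)N},
\end{align}
and the next metric is given by the first rule that applies:
\begin{itemize}
\item[(a)] if $\dim\cD=3$, release a unit vector $u\in\cD$ orthogonal to $u_1$
and $u_2$;
\item[(b)] if $\gamma_1>2/5+\sqrt h$, shrink $u=u_1$;
\item[(c)] if a unit vector $u\in\cD$ has $u^T\Gamma u<2/5-\sqrt h$, release $u$;
\item[(d)] record the state $(\mu,a,S)$ and put $a'=2a$, $S'=S$.
\end{itemize}
In (a)--(c) we put
\[
a'=(1-h^{7/4})a,\qquad S'=S^{1/2}(I+tuu^T)S^{1/2}.
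\]
To shrink means $t=-h$. To release means that $t$ is the largest number in
$(0,h]$ with $S'\preceq I$.

Let $(\hat\mu,\hat a,\hat S)$ be the recorded state with the largest $a$, and let
$\hat G$, $\hat\cD$, $\hat N$ be its values of $G$, $\cD$, $N$. Let $\hat\Gamma$ be
the block diagonal part of its matrix $\Gamma$ with respect to
$\hat\cD\oplus\hat\cD^\perp$, with eigenvalues
$\hat\gamma_1\ge\hat\gamma_2\ge\cdots$. Let $\hat Q_j$ be the projection onto the
orthogonal complement of the $j$ leading eigenvectors of $\hat\Gamma$, with
$\hat Q_j=0$ if $j\ge p$.

\medskip\noindent{\bf Main step.} The estimator is
\begin{align}\label{est}
\hat\theta=\arg\min\Big\{\sum_{i\in J_1}\log\big(1+\|\hat G^{1/2}(X_i-\mu)\|^2\big):\
\|\hat G^{1/2}(\mu-\hat\mu)\|\le2h\Big\}.
\end{align}
All choices are made by a fixed measurable rule. If $|J_0|<2$ or no state is
recorded, the output is arbitrary. The pilot step needs
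$O[h^{-2}\log\{nd_{\max}/(hd_{\min})\}]$ eigendecompositions of matrices of order
at most $p$.

Several ideas here have precedents. The coarse-to-fine scheme is a form of
graduated non-convexity \citep{BZ}, and rules (a)--(c) increase a criterion
resembling that of S-estimators \citep{D87}. \citet{DKLP} used a trace bound to
find a subspace of half the dimension in which reweighting has small bias.

We write $E(Y;\cE)$ for the expectation of $Y$ times the indicator of $\cE$.

\begin{thm}
Under Conditions (C1)--(C2), there is an event $\cE$ with $P(\cE)\ge1-1/n$ on
which the problem (\ref{est}) is strongly convex and $\Psi_1(\hat\theta,\hat G)=0$.
Moreover, the following hold with an absolute constant $C$.
\begin{itemize}
\item[(i)] With $c_2=3$, $c_3=9/8$ and $c_4=1$,
\[
E\{\|\hat Q_j(\hat\theta-\theta)\|^2;\cE\}\le(c_j+Ch^{1/4})V_m,\qquad j=2,3,4.
\]
\item[(ii)] For every $g\in[0,1/3]$,
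\[
E\{\|\hat\theta-\theta\|^2;\cE\cap\{\hat\gamma_1\le g\}\}\le
\{(1-2g)^{-2}+Ch^{1/4}\}V_m .
\]
\item[(iii)] For $\alpha\in(0,1)$ let $\hat\rho^2=2/(\alpha\hat a\hat N)$. Then
$P\{\|\hat Q_4(\hat\theta-\theta)\|>\hat\rho\}\le\alpha+1/n$, and
$\hat\rho^2\le3V_m/\alpha$ on $\cE$.
\end{itemize}
\end{thm}

If $m/\log n\to\infty$, we may let $h\to0$. The factors in (i) are then $c_j+o(1)$,
uniformly over $p$ and the error laws. Note that $V_m$ is the oracle's risk in all
$p$ coordinates. Part (ii) gives an observable condition under which nothing needs
to be deleted. Part (iii) gives a confidence cylinder for $\theta$. In particular,
rejecting $H_0:\theta=0$ when $\|\hat Q_4\hat\theta\|>\hat\rho$ has level at most
$\alpha+1/n$.

Against the classical benchmark, Gaussian errors need only two deleted
directions.

\begin{thm}
Suppose that Conditions (C1)--(C2) hold and that $\ve_i\sim N(0,\Sigma_i)$, with
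arbitrary and possibly singular $\Sigma_i$. Then, with $\cE$ as in Theorem 1,
\[
E\{\|\hat Q_2(\hat\theta-\theta)\|^2;\cE\}\le(1+Ch^{1/4})V_m^{\circ}.
\]
\end{thm}

For example, in the model of \citet{DKLP} we have $V_m^\circ\le p/m$, and
$V_m^\circ$ is much smaller when the other observations are informative. The two
deleted directions depend only on the pilot sample. Given that sample, the main
observations projected on either direction form a univariate heteroskedastic
sample, to which the methods cited in Section 1 apply.

\subsection{Sharpness of the constants}
A procedure with $j$ deletions is a possibly randomized pair
$(\tilde\theta,\tilde Q)$, where $\tilde Q$ is a data-dependent orthogonal
projection of rank at least $p-j$. Say that a sequence of such procedures
\emph{attains the factor $c$} for a benchmark $V$ and a class of error laws if
there are $\eta_n\to0$ with the following property. For all large $n$, every
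$\theta$ and every law in the class, some event $\cE$ satisfies
$P(\cE)\ge1-\eta_n$ and $E\{\|\tilde Q(\tilde\theta-\theta)\|^2;\cE\}\le cV$.

\begin{thm}
Fix integers $j\ge0$ and $\max(2,j+1)\le d\le p$, and let $m=o(n)$. Consider errors
$\ve_i=\sigma_i(Z_i,0)\in\R^d\times\R^{p-d}$ with independent $Z_i\sim N(0,I_d)$,
and any sequence of procedures with $j$ deletions.
\begin{itemize}
\item[(i)] If it attains the factor $c$ for $V_m$ whenever the $\sigma_i$ are
positive, i.i.d.\ and independent of the $Z_i$, then $c\ge d(d-j)/(d-2)^2$.
\item[(ii)] If it attains the factor $c$ for $V_m^\circ$ whenever the $\sigma_i$
are positive constants, then $c\ge(d-j)/(d-2)$.
\end{itemize}
For $d=2$, both statements mean that no finite $c$ is possible.
\end{thm}

Take $d=2$ for $j\le1$, $d=3$ for $j=2$, $d=6$ for $j=3$ in (i), and $d\to\infty$
in the remaining cases. Together with Theorems 1 and 2 this gives Table \ref{t1}.

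\begin{table}[ht]
\centering
\caption{Best asymptotic factor, uniformly in $p$, when $\log n\ll m\ll n$.}
\label{t1}\vspace{0.1cm}
\begin{tabular}{lcccc}\hline\hline
Number of deleted directions & $0$ or $1$ & $2$ & $3$ & any fixed $j\ge4$\\\hline
Symmetric errors, benchmark $V_m$ & $\infty$ & $3$ & $9/8$ & $1$\\
Gaussian errors, benchmark $V_m^\circ$ & $\infty$ & $1$ & $1$ & $1$\\\hline\hline
\end{tabular}
\end{table}

\section{Discussion}
Under symmetry and independence, a smoothed inverse norm weight attains the risk
of the best oracle weighting outside four directions, and four is the smallest
number for which this holds. The statement has limits. The benchmarks use scalar
weights, and an oracle with matrix weights can do better. The risk is evaluated on
an event of high probability. We do not know whether $m/\log n\to\infty$ can be
weakened to $m\to\infty$. The powers of $h$ have not been optimized and $h_0$ is
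very small, so we make no claim about performance in moderate samples. Finally,
the test after Theorem 1 works at the scale of the estimation error. Sum-type
tests detect smaller dense signals, and a counterpart of Table \ref{t1} for their
detection radius remains to be found.

\section*{Appendix: Technical Details}
In A1--A4, $C$ and the constants in $O(\cdot)$ are absolute, matrices are measured
in operator norm, and $\kappa=h^{1/4}$. By (C2), $k\le hm\le hn$.

We have $\|\nabla\log w\|\le1$ and $\|\psi\|\le1/2$, and the Jacobian
$wI-2\psi\psi^T$ of $\psi$ has norm at most $w$. Hence, if $z=G^{1/2}(\mu'-\mu)$ and
$\|z\|\le1$, then, omitting the argument $G$,
\begin{equation}\label{smooth}
\begin{split}
&N_s(\mu')=N_s(\mu)\{1+O(\|z\|)\},\qquad M_s(\mu')=M_s(\mu)+O\{\|z\|N_s(\mu)\},\\
&\Psi_s(\mu')=\Psi_s(\mu)-\{N_s(\mu)I-2M_s(\mu)\}z+O\{\|z\|^2N_s(\mu)\}.
\end{split}
\end{equation}
Define $\bar N(G)=\sum_{i=1}^nEw(G^{1/2}\ve_i)$ and
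$\bar M(G)=\sum_{i=1}^nE(\psi\psi^T)(G^{1/2}\ve_i)$.

\subsection*{A1: A dimension-free uniform bound}
Let $\tau_i,\tau_i',\tau_i''$ be independent random signs. We use the vector
contraction inequality of \citet{Ma}. It states that if functions $f_i,s_i,t_i$ on
a countable set satisfy
$|f_i(x)-f_i(x')|\le L_i\|(s_i,t_i)(x)-(s_i,t_i)(x')\|$, then
\begin{align}\label{maurer}
E\sup_x\sum_i\tau_if_i(x)\le\sqrt2\,E\sup_x\sum_iL_i\{\tau_i's_i(x)+\tau_i''t_i(x)\}.
\end{align}
By continuity, all suprema below may be taken over countable sets.

\begin{lemma}\label{le1}
Let $f_u$ be one of $w$, $u^T\psi$ and $(u^T\psi)^2$. There is an absolute constant
$C_0\ge1$ such that, for any family of at most $n$ fixed vectors $v_i\in\R^p$ and
any $\lambda\in(0,1]$,
\[
E\sup_{G\in\cG,\,\|u\|=1}\exp\Big\{\lambda\Big|\sum_i\tau_if_u(G^{1/2}v_i)\Big|
-C_0\lambda^2\sum_iw(G^{1/2}v_i)\Big\}\le n^{C_0}.
\]
\end{lemma}

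\noindent{\it Proof.} By monotone convergence we may assume $a\le a_*$ for a fixed
$a_*<\infty$. We first divide $\cG$ into polynomially many cells.

Fix $G=aS$, and let $P$ be the projection onto $\mathrm{range}(I-S)$. Put
$q_i=1+v_i^TGv_i$ and $\cI=\{i:q_i\le n^2\}$. For $i\in\cI$, let $\omega_i$ be the
power of two with $\omega_i\le1/q_i<2\omega_i$, and put $x_i=(a\omega_i)^{1/2}v_i$.
Since $S\succeq I-P$, we have $\|(I-P)x_i\|\le1$.

Choose $T\subset\cI$ so that $\{Px_t\}_{t\in T}$ is a basis of maximal volume for
the span of $\{Px_i\}_{i\in\cI}$; this is the barycentric spanner of \citet{AK}.
Then $|T|\le3$. By Cramer's rule, every $x_i$ with $i\in\cI$ equals
$y+\sum_{t\in T}\beta_tx_t$ with $|\beta_t|\le1$ and $Py=0$, so $\|y\|\le4$. The
Cauchy--Schwarz inequality gives
$x_i^T(I+\sum_Tx_tx_t^T)^{-1}x_i\le\|y\|^2+\sum_T\beta_t^2\le19$. Thus the matrix
$B(b)=(I/b+\sum_T\omega_tv_tv_t^T)^{-1}$ satisfies, at $b=a$,
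\begin{align}\label{span}
\omega_iv_i^TB(b)v_i\le19\qquad(i\in\cI).
\end{align}
Let $b$ be the largest number in $[a,a_*]$ for which (\ref{span}) holds, and put
$B=B(b)$. Either $b=a_*$, or equality holds in (\ref{span}) for some $i$, which
determines $b$ by strict monotonicity. So $B$ is determined by at most four pairs
$(i,\omega_i)$, and takes at most $n^C$ values. A cell is the set of all $G$ that
lead to the same $B$.

Since $\|G^{1/2}B^{-1}G^{1/2}\|\le1+|T|$, we have $G\preceq4B$. Put
$q_i^0=1+v_i^TBv_i$. Then $q_i\le4q_i^0$ for all $i$, and $q_i^0\le39q_i$ for
$i\in\cI$ by (\ref{span}). The set $\cI_B=\{i:q_i^0\le n^2/4\}$ depends only on the
cell and is contained in $\cI$. Every $i\notin\cI_B$ has $q_i>n^2/156$. As
$|f_u|\le\sqrt w$, these indices contribute at most $13$ to
$|\sum_i\tau_if_u(G^{1/2}v_i)|$.

Now fix a cell. For $G$ in it, $B^{-1/2}GB^{-1/2}=(a/b)I+\Delta$, where $\Delta$
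has rank at most $6$ and norm at most $4$, and so Frobenius norm at most $10$. For
$i\in\cI_B$ put $z_i=B^{1/2}v_i/\sqrt{q_i^0}$, so that $\|z_i\|\le1$, and
\begin{align*}
s_i&=q_i/q_i^0=1/q_i^0+(a/b)\|z_i\|^2+z_i^T\Delta z_i\in[1/39,4],\\
t_i&=(B^{-1/2}G^{1/2}u)^Tz_i\in[-2,2].
\end{align*}
The three possible values of $f_u(G^{1/2}v_i)$ are $1/(q_i^0s_i)$,
$t_i/(\sqrt{q_i^0}\,s_i)$ and $t_i^2/(q_i^0s_i^2)$. On the above rectangle, each
is bounded by $L_i=C/\sqrt{q_i^0}$ and is $L_i$-Lipschitz in $(s_i,t_i)$.

Let $L^2=\sum_{\cI_B}L_i^2$, and let $Y$ be the supremum of
$\sum_{\cI_B}\tau_if_u(G^{1/2}v_i)$ over the cell and over $u$. The pair $(s_i,t_i)$
is affine in $a/b$, $\Delta$ and $B^{-1/2}G^{1/2}u$. These have Euclidean norms at
most $1$, $10$ and $2$, and their coefficients $\|z_i\|^2$, $z_iz_i^T$ and $z_i$ have
Euclidean norms at most one. So (\ref{maurer}) and the Cauchy--Schwarz inequality
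give $EY\le13\sqrt2L$. By the bounded differences inequality,
\[
Ee^{\lambda Y}\le\exp(\lambda EY+\lambda^2L^2/2)\le\exp(C+C\lambda^2L^2).
\]
Finally, $L^2\le C\sum_i1/q_i$ for every $G$ in the cell. Summing over the cells
and the two signs of the sum proves the lemma. \hfill$\Box$

\begin{lemma}\label{le2}
Let $\cE_s$ be the event that, for all $G\in\cG$,
\[
\max\big\{|N_s(\theta,G)-\bar N(G)|,\ \|\Psi_s(\theta,G)\|,\
\|M_s(\theta,G)-\bar M(G)\|\big\}\le h^2\{N_s(\theta,G)+k\}.
\]
Then $\cE=\cE_0\cap\cE_1$ has probability at least $1-1/n$.
\end{lemma}

\noindent{\it Proof.} Fix $s$ and one of the three functions $f_u$. Put
$\delta=h^2/3$, $\lambda=\delta/C_0$,
$Y_i=1_{\{i\in J_s\}}f_u(G^{1/2}\ve_i)$, $W_i=1_{\{i\in J_s\}}w(G^{1/2}\ve_i)$ and
\[
U=\sup_{G,u}\Big\{\Big|\sum_i(Y_i-EY_i)\Big|-\delta\sum_i(W_i+EW_i)\Big\}.
\]
By Jensen's inequality, $Ee^{\lambda U/2}$ does not decrease when $(EY_i,EW_i)$ is
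replaced by an independent copy $(Y_i',W_i')$ of $(Y_i,W_i)$. Exchanging the two
copies at random multiplies $Y_i-Y_i'$ by $\tau_i$ and leaves $W_i+W_i'$ unchanged.
The triangle and Cauchy--Schwarz inequalities and Lemma \ref{le1} then give
\[
Ee^{\lambda U/2}\le E\sup_{G,u}\exp\Big\{\lambda\Big|\sum_i\tau_iY_i\Big|
-\lambda\delta\sum_iW_i\Big\}\le n^{C_0}.
\]
So, with probability at least $1-1/n$, we have $U\le Ch^{-2}\log n\le\pi_s\delta k$
in all six cases. By symmetry, $E\psi(G^{1/2}\ve_i)=0$. Each of the three
deviations in the lemma is therefore at most $\delta(N_s+\bar N+k)$. The first of
these bounds implies $\bar N\le2N_s+k$, and the result follows. \hfill$\Box$

\subsection*{A2: Analysis of the pilot step}
\begin{lemma}\label{le3}
On $\cE_0$, some state is recorded, and
\[
\|\hat G^{1/2}(\hat\mu-\theta)\|\le h,\qquad \hat N\ge k,\qquad
\bar N(\hat aI)\le5k.
\]
\end{lemma}

\noindent{\it Proof.} {\it The metric stays in $\cG$.} In (a)--(c),
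$I-S'=I-S-t(S^{1/2}u)(S^{1/2}u)^T$. A shrink occurs only when $\dim\cD\le2$, and it
raises $\dim\cD$ by at most one. In a release, $S^{1/2}u\in\cD$. Hence a positive
$t$ exists and $\dim\cD$ does not increase. If $t<h$, then $\dim\cD$ drops by one;
we call such a release short.

{\it The initial state.} Let $n_0=|J_0|/h$. Letting $G\to0$ in $\cE_0$ gives
$n_0\ge n/2\ge k/(2h)$, so $|J_0|\ge2$. Let $R=\|\mu-\theta\|$ for the initial
$\mu$, and suppose that $R>4d_{\max}$. Then all $(X_i-\theta)/R$, $i\in J_0$, lie
within $1/4$ of the unit vector $u=(\mu-\theta)/R$. Since $\psi$ is $1$-Lipschitz
and $\psi(u)=u/2$, we get $u^T\Psi_0(\theta,R^{-2}I)\ge n_0/4>h^2(n_0+k)$. This
contradicts $\cE_0$. So the initial state satisfies
\begin{align}\label{inv}
\|G^{1/2}(\mu-\theta)\|\le h .
\end{align}
In this state all pilot $\|y_i\|$ are at most $h/4$. Thus $N\ge k$ and
$\tr\,\Gamma\le h^2$, and the state is recorded.

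{\it Every iteration preserves (\ref{inv}).} Put $z=G^{1/2}(\mu-\theta)$ and
$z'=G^{1/2}(\mu'-\theta)$. By (\ref{smooth}), $\cE_0$ and $N\ge k$,
\[
\Psi_0(\mu,G)/N=-(I-2\Gamma)z+O(h^2).
\]
Let $P$ be the projection onto the span of the $u_l$ with $\gamma_l\le9/20$. Then
(\ref{newton}) gives $(I-P)z'=(I-P)z$ and $\|Pz'\|\le Ch^2$. In particular
$\|z'\|^2\le h^2+Ch^4$. In cases (c) and (d) we have $P=I$, and in case (a) we have
$Pu=u$ because $\gamma_3<1/3$. In case (b), $t<0$. So in cases (a)--(c), with
$G'=a'S'$,
\[
\|G'^{1/2}(\mu'-\theta)\|^2=(1-h^{7/4})\{\|z'\|^2+t(u^Tz')^2\}
\le(1-h^{7/4})(h^2+Ch^4)\le h^2 .
\]
In case (d) the left side is $2\|z'\|^2\le Ch^4\le h^2$.

{\it The iteration limit is not reached.} Consider
\[
\Phi(a,S)=2\log a+\tfrac25\log\det S+\log N_0(\theta,aS).
\]
Case (d) raises $\Phi$ by at least $\log2$, since $N_0(\theta,2G)\ge N_0(\theta,G)/2$.
In cases (a)--(c), the convexity of $x\mapsto1/(1+x)$ and $a'\le a$ give
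\[
N_0(\theta,G')\ge N_0(\theta,G)-t\,u^TM_0(\theta,G)u
=N_0(\theta,G)\big[1-t\{u^T\Gamma u+O(h)\}\big].
\]
In all three cases $t(2/5-u^T\Gamma u)\ge|t|\sqrt h$; in (a) this holds because
$u^T\Gamma u\le\gamma_3<1/3$. Since $\det S'=(1+t)\det S$, the increment of $\Phi$
is at least $|t|\sqrt h/2-3h^{7/4}$.

Short releases never outnumber shrinks, and all other moves in (a)--(c) have
$|t|=h$. Therefore $i$ iterations raise $\Phi$ by at least
$(i/2)(h^{3/2}/2-6h^{7/4})\ge ih^{3/2}/8$. Initially $\Phi\ge2\log a_0+\log(n_0/2)$,
and always $\Phi\le2\log(2a_1)+\log n_0$. Hence $i\le16h^{-3/2}\log(4a_1/a_0)$,
which is below the limit.

{\it The final state.} If the iteration stops with $N<k$, then
$N_0(\theta,aI)\le N_0(\theta,aS)\le2k$ by (\ref{inv}) and (\ref{smooth}). If it
stops with $a>a_1$, then $N_0(\theta,aI)\le2/h\le2k$, because at most one pilot
observation is closer than $d_{\min}/2$ to $\theta$. The scale $a$ increases only
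by doubling a recorded value, so $a\le2\hat a$. Thus
$N_0(\theta,\hat aI)\le2N_0(\theta,aI)\le4k$, and $\cE_0$ gives
$\bar N(\hat aI)\le5k$. The other two claims hold in every recorded state.
\hfill$\Box$

\subsection*{A3: Proof of Theorem 1}
{\it The matrix $\hat\Gamma$.} In a recorded state, $A=(2/5+\sqrt h)I-\Gamma$ is
positive semidefinite, and $u^TAu\le2\sqrt h$ for unit $u\in\cD$. For unit
$v\perp\cD$ it follows that $(u^T\Gamma v)^2\le(u^TAu)(v^TAv)\le\sqrt h$. Hence
\[
\|\hat\Gamma-\Gamma\|\le\kappa,\qquad0\preceq\hat\Gamma\preceq\tfrac9{20}I,\qquad
\tr\,\hat\Gamma<1 .
\]
The eigenvalues of $\hat\Gamma$ on $\hat\cD$ exceed $1/3$, and at most two
eigenvalues can do so. Thus $\hat Q_j$ annihilates $\hat\cD$ if $j\ge2$, and
$\hat\cD=\{0\}$ if $\hat\gamma_1\le1/3$. From now on let $j\in\{2,3,4\}$, or let
$j=0$ and $\hat\gamma_1\le1/3$. We may assume $j<p$. In all these cases
\begin{align}\label{iso}
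\hat Q_j\hat G^{1/2}=\hat a^{1/2}\hat Q_j .
\end{align}

{\it Linearization.} By Lemma \ref{le3} and (\ref{smooth}), on $\cE_0$,
\begin{align}\label{pop}
\bar N(\hat G)=\hat N\{1+O(h)\},\qquad\bar M(\hat G)=\hat N\{\hat\Gamma+O(\kappa)\}.
\end{align}
Divide the objective in (\ref{est}) by $2\pi_1$ and regard it as a function of
$\hat G^{1/2}\mu$. Its gradient is $-\Psi_1(\mu,\hat G)$. On $\cE$, by (\ref{pop})
and (\ref{smooth}), its Hessian is
$\hat N\{I-2\hat\Gamma+O(\kappa)\}\succeq\hat NI/20$ throughout the feasible set,
which contains $\theta$.

Put $z=\hat G^{1/2}(\hat\theta-\theta)$ and $\xi=\Psi_1(\theta,\hat G)/\hat N$. Then
$\Psi_1(\hat\theta,\hat G)/\hat N=\xi-Hz$, where $H=I-2\hat\Gamma+O(\kappa)$ is the
average of the Hessian over the segment, divided by $\hat N$. Minimality gives
$z^T(\xi-Hz)\ge0$, so $\|z\|\le20\|\xi\|=O(h^2)$ on $\cE$. Therefore $\hat\theta$ is
an interior point, $\Psi_1(\hat\theta,\hat G)=0$, and
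\[
z=\{(I-2\hat\Gamma)^{-1}+O(\kappa)\}\xi .
\]

{\it The conditional risk.} Let $W=\hat Q_j(I-2\hat\Gamma)^{-2}$ and
$\varphi(\gamma)=(1-2\gamma)^{-2}$. By (\ref{iso}), on $\cE$,
\[
\hat a\|\hat Q_j(\hat\theta-\theta)\|^2\le\xi^TW\xi+C\kappa\|\xi\|^2 .
\]
Let $\cF$ be generated by $J_0$ and the pilot observations. Then $\cE_0\in\cF$.
Given $\cF$, the summands of $\xi$ are independent and centred, so
$E(\xi\xi^T\mid\cF)\preceq\bar M(\hat G)/(\pi_1\hat N)^2$. The nuclear norm of
$W-I$ is at most $j+\sum_l\{\varphi(\hat\gamma_l)-1\}\le C$. Also
$\tr\,\bar M\le\bar N$. Writing $W=I+(W-I)$ and using (\ref{pop}), we obtain on
$\cE_0$
\begin{align}\label{risk}
E\{\|\hat Q_j(\hat\theta-\theta)\|^21_{\cE}\mid\cF\}\le\frac{F_j+C\kappa}{\hat a\hat N},
\qquad
F_j=1-\sum_{l\le j}\hat\gamma_l+\sum_{l>j}\hat\gamma_l\{\varphi(\hat\gamma_l)-1\}.
\end{align}
With $g=\hat\gamma_{j+1}<1/(j+1)$ we have
\[
F_j\le\Big(1-\sum_{l\le j}\hat\gamma_l\Big)\varphi(g)\le\frac{1-jg}{(1-2g)^2}.
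\]
For $j=2$ this is at most $3$. For $j=3$ it is at most $9/8$, because
$9(1-2g)^2-8(1-3g)=(1-6g)^2$. For $j=4$ it is at most $1$, and for $j=0$ it equals
$\varphi(\hat\gamma_1)$.

{\it Comparison with the oracle.} For any weights feasible for $V_m$ and any
$a>0$, the Cauchy--Schwarz inequality gives
\[
1=\Big\{\sum_iEb_i(\ve_i)\Big\}^2\le
\bar N(aI)\sum_iE\{b_i^2(\ve_i)(1+a\|\ve_i\|^2)\}.
\]
Hence $1\le\bar N(\hat aI)(1/m+\hat aV_m)$. On $\cE_0$ we have
$\bar N(\hat aI)/m\le5h$ and
$\bar N(\hat aI)\le\bar N(\hat G)=\hat N\{1+O(h)\}$. Therefore
\begin{align}\label{orc}
1/(\hat a\hat N)\le(1+Ch)V_m .
\end{align}
Parts (i) and (ii) follow from (\ref{risk}) and (\ref{orc}). Part (iii) follows
from the same two bounds and Markov's inequality, since $F_4+C\kappa\le2$.
\hfill$\Box$

\subsection*{A4: Proof of Theorem 2}
\begin{lemma}\label{le4}
If $y\sim N(0,\Lambda)$, $\nu=Ew(y)$ and $M=E\{\psi(y)\psi(y)^T\}$, then
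\[
\nu-2\,\tr(M^2)/\nu\ge1/(1+\tr\Lambda).
\]
\end{lemma}

\noindent{\it Proof.} We may take $y_l=\lambda_l^{1/2}Z_l$ with independent standard
normal $Z_l$. Then $M$ is diagonal with entries $\beta_l=\lambda_l\delta_l$, where
$\delta_l=E(w^2Z_l^2)$. Integration by parts gives $E(wZ_l^2)=\nu-2\beta_l$.
Multiply by $\lambda_l$, sum, and use $w\|y\|^2=1-w$ to get
\begin{align}\label{stein}
\nu(1+\tr\Lambda)-2\sum_l\lambda_l\beta_l=1 .
\end{align}
Suppose that $\lambda_l\ge\lambda_{l'}$. Interchanging $Z_l$ and $Z_{l'}$ changes
$w$ into $\tilde w$, and $(Z_l^2-Z_{l'}^2)(w-\tilde w)\le0$. Hence
$E(w^eZ_l^2)\le E(w^eZ_{l'}^2)$ for $e=1,2$. That is, $\beta_l\ge\beta_{l'}$ and
$\delta_l\le\delta_{l'}$.

Add an index $0$ with $\lambda_0=1$, $\beta_0=0$ and $\delta_0=Ew^2$. Since $w$ is
nonincreasing in $Z_l^2$, we have $\delta_0\ge\delta_l$. So $(\beta_l)_{l\ge0}$ and
$(\delta_l)_{l\ge0}$ are oppositely ordered. Moreover,
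\[
\sum_{l\ge0}\lambda_l=1+\tr\Lambda,\qquad\sum_{l\ge0}\lambda_l\delta_l=\nu,\qquad
\sum_{l\ge0}\lambda_l\beta_l\delta_l=\tr(M^2).
\]
Chebyshev's sum inequality with weights $\lambda_l$ gives
$(1+\tr\Lambda)\tr(M^2)\le\nu\sum_l\lambda_l\beta_l$. Now use (\ref{stein}).
\hfill$\Box$

\medskip
We work on $\cE_0$. Apply Lemma \ref{le4} to
$\Lambda_i=\hat G^{1/2}\Sigma_i\hat G^{1/2}$, whose trace is at most
$\hat a\,\tr\Sigma_i$. The map $(M,\nu)\mapsto\tr(M^2)/\nu$ is subadditive, by the
triangle and Cauchy--Schwarz inequalities. Hence
\[
N^\circ:=\sum_i\frac1{1+\hat a\,\tr\Sigma_i}\le
\bar N(\hat G)-\frac{2\,\tr\{\bar M(\hat G)^2\}}{\bar N(\hat G)}
=\hat N\{1-2\,\tr(\hat\Gamma^2)+O(\kappa)\}.
\]
The last step uses (\ref{pop}) and the bound
$|\tr(A^2-B^2)|\le\|A-B\|\,\tr(A+B)$ for $A,B\succeq0$. By Jensen's inequality,
$N^\circ\le\bar N(\hat aI)\le5k$. The Cauchy--Schwarz inequality gives
$1\le N^\circ(1/m+\hat aV_m^\circ)$ as before. Therefore
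\[
1/(\hat a\hat N)\le\{1-2\,\tr(\hat\Gamma^2)+C\kappa\}V_m^\circ .
\]
By (\ref{risk}), it remains to show that
\begin{align}\label{key}
F_2\{1-2\,\tr(\hat\Gamma^2)\}\le1 .
\end{align}
Both factors are nonnegative, and (\ref{key}) is clear if $g=\hat\gamma_3=0$.
Otherwise put $t=1-2g$ and $s=\sum_{l\ge3}\hat\gamma_l^2/g$. Then
$s\le\sum_{l\ge3}\hat\gamma_l\le t$, so $x=(t-s)(1-t)/t\ge0$. By convexity,
$\varphi(\gamma)-1\le(\gamma/g)(t^{-2}-1)$ on $[0,g]$. Thus
\[
F_2\le t+s(t^{-2}-1)=\frac{1-(1+t)x}{t},\qquad
1-2\,\tr(\hat\Gamma^2)\le1-4g^2-2gs=t(1+x).
\]
The product is at most $(1-x)(1+x)\le1$. \hfill$\Box$

\subsection*{A5: Proof of Theorem 3}
Fix $L>1$, let the $\sigma_i^2$ be i.i.d.\ uniform on $[1/L,1]$, and put
$U_i=\sigma_i^{-2}$ and $U=U_1$. The vector $Y=\sigma_1Z_1$ has a smooth, positive,
spherical density on $\R^d$. Its Fisher information matrix for location is
$\mathcal J_LI_d$ with $0<\mathcal J_L<\infty$. This choice is suggested by the
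near-extremal functions in Hardy's inequality.

{\it The information.} We claim that
\begin{align}\label{hardy}
\limsup_{L\to\infty}\ d\mathcal J_L/EU\le d-2 .
\end{align}
The score is $YE(U\mid Y)$, so $d\mathcal J_L=E\{U\,E(U\|Y\|^2\mid Y)\}$. Given $Y$,
the variable $U\|Y\|^2$ has density proportional to $x^{d/2-2}e^{-x/2}$ on
$[\|Y\|^2,L\|Y\|^2]$. Its mean is at most $\zeta(\|Y\|^2)$, where $\zeta(s)$ is the
mean of the density proportional to $x^{d/2-2}e^{-x/2}$ on $[s,\infty)$. We have
$\zeta(s)\le C_d(1+s)$, and $\zeta(s)\to d-2$ as $s\downarrow0$, also for $d=2$.
Under the law tilted by $U/EU$, the variable $\log U$ is uniform on $[0,\log L]$
and independent of $Z_1$. So $\|Y\|^2=\|Z_1\|^2/U\le\|Z_1\|^2$ tends to zero in
probability, and dominated convergence gives (\ref{hardy}).

{\it The Bayes risk.} Keep $L$ fixed and let $\theta=(\vartheta,0)$ with
$\vartheta\sim N(0,I_d)$. The location family of $Y$ is differentiable in quadratic
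mean, and the sample mean provides uniformly consistent tests. So the
Bernstein--von Mises theorem \citep[Theorem 10.1]{vdV} applies. It states that the
total variation distance between the posterior law of $\vartheta$ and a normal law
with covariance $I_d/(n\mathcal J_L)$ tends to zero in probability.

The range of $\tilde Q$ contains a $(d-j)$-dimensional subspace of
$\R^d\times\{0\}$, and $\|\tilde Q(\tilde\theta-\theta)\|$ is at least the length of
the projection of $\tilde\theta-\theta$ onto it. Condition on the data and on any
randomization. A noncentral chi-square variable is stochastically larger than a
central one, so for every $T<\infty$,
\[
\liminf_{n\to\infty}E\min\{n\|\tilde Q(\tilde\theta-\theta)\|^2,T\}\ge
E\min(\chi^2_{d-j}/\mathcal J_L,\,T).
\]
If the factor $c$ is attained for a benchmark $V$, the expectation on the left is
at most $cE(nV)+T\eta_n$; in (ii) we first condition on the $\sigma_i$. Letting
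$T\to\infty$ gives
\begin{align}\label{low}
(d-j)/\mathcal J_L\le c\,\limsup_{n\to\infty}E(nV).
\end{align}

{\it The benchmarks.} For (i), take $b_i(x)$ proportional to $\min(\|x\|^{-2},R)$.
Since $m=o(n)$, these weights are feasible for large $n$, and they give
$nV_m\le1/E\min(\|Y\|^{-2},R)$. Letting $R\to\infty$, we get
$\limsup_nnV_m\le1/E\|Y\|^{-2}=(d-2)/EU$, which is zero for $d=2$.

For (ii), take $b_i=U_i/\sum_lU_l$. Then $\sum_ib_i^2\le L/n\le1/m$ for large $n$,
and $nV_m^\circ\le nd/\sum_lU_l\le d$. Hence $\limsup_nE(nV_m^\circ)\le d/EU$.

Insert these bounds in (\ref{low}), let $L\to\infty$ and use (\ref{hardy}).
\hfill$\Box$

\end{document}
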